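# Beyond a Single Surrogate in Online Multiclass Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogate regret bounds compare the mistakes of an online classifier with the convex surrogate loss of the best linear predictor. The predictor is chosen in hindsight, but the loss is fixed in advance and built into the algorithm. We ask what it costs to choose the loss in hindsight too. With $K$ classes and full information, the minimax surrogate regret against all convex losses with a fixed surrogate gap $\varepsilon$ is of order $K^{\lceil 1/\varepsilon\rceil}G^2B^2$, where $G$ bounds the slope of the loss and $B$ the operator norm of the predictor. For multiclass spam filtering over $T$ rounds it is of order $K^{\lceil 1/\varepsilon\rceil}G^2B^2+KGB\sqrt T$. Both rates are attained by Peeltron, a new algorithm that works on every feedback graph and never evaluates a surrogate loss. Against all label-symmetric losses, Peeltron runs in polynomial time for every $\varepsilon$, and its $\sqrt T$ term matches the known bounds for a single loss. Regular losses lie in between. Competing with all of them costs only an additive term polynomial in $K$ under full information, but doing so efficiently is as hard as learning DNF.

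## 1 Introduction

An online multiclass classifier faces a stream of examples. In round $t$ it is shown $x_t\in\mathbb R^d$, guesses $y'_t\in\{1,\dots,K\}$, and errs if the guess differs from the label $y_t$. What it then learns about $y_t$ depends on the application. Van der Hoeven, Fusco and Cesa-Bianchi (2021) model this with a directed feedback graph on the labels. The model covers full information, bandit feedback, and spam filtering, where only one guess reveals anything.

Guarantees in this setting are expressed through a convex surrogate loss $\ell$ and a comparator matrix $U$:
$$\sum_{t=1}^T \mathbb 1[y'_t\ne y_t]=\sum_{t=1}^T \ell(Ux_t,y_t)+\mathcal R_T(\ell,U).\tag{1}$$
Van der Hoeven (2020) discovered that, with full information, the surrogate regret $\mathcal R_T$ can be bounded independently of $T$. The reason is the *surrogate gap*: scores can be decoded at random so that the error probability is at most $1-\varepsilon$ times the loss.

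For each loss in a class called *regular*, the Gappletron algorithm of van der Hoeven et al. (2021) has regret $O(KB^2)$ with full information and $O(B\sqrt{\rho KT})$ on a graph with domination number $\rho$, where $B$ bounds the norm of $U$. For the base-2 logistic loss, these bounds have since been improved to $O(B^2)$ with full information (Sakaue et al., 2024) and to $O(B\sqrt{KT})$ with bandit feedback (Shibukawa et al., 2025).

In all these results the loss determines both the decoder and the updates. Yet the left-hand side of (1) does not involve $\ell$, and the loss that minimizes the right-hand side depends on data the learner has not seen. We therefore ask: **can one algorithm keep $\mathcal R_T(\ell,U)$ small for all losses at once, and at what price?**

For the class of all convex losses with gap $\varepsilon$, we determine the minimax regret up to factors depending only on $\varepsilon$. With full information it is still independent of $T$, but it grows as $K^{\lceil1/\varepsilon\rceil}$. The exponent thus increases by one each time $1/\varepsilon$ passes an integer. At $\varepsilon=1/K$, the gap used by Gappletron, the regret is exponential in $K$. With partial feedback, the factor $K^{\lceil1/\varepsilon\rceil}$ does not multiply $\sqrt T$. For spam filtering, the optimal coefficient of $\sqrt T$ is linear in $K$ for every fixed gap.

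Two restrictions remove the exponential price, and they have different computational consequences. If the losses treat labels symmetrically, a polynomial-time algorithm competes with all of them. If they are only regular, the optimal single-loss bound survives up to an additive term, but no efficient algorithm achieves it unless DNF formulas are efficiently learnable. Table 1 collects the results.

| Losses | Full information | Any feedback graph | Efficient |
|---|---|---|---|
| One known loss | $G^2B^2/\varepsilon$ | $GB\sqrt{\rho T/\varepsilon}$ | |
| All, fixed $\varepsilon$ | $K^{\lceil1/\varepsilon\rceil}G^2B^2$ (tight) | $KGB\sqrt{\rho T}+\rho K^{\lceil1/\varepsilon\rceil}G^2B^2$ (tight for spam filtering) | for fixed $\varepsilon$ |
| All symmetric | $\nu G^2B^2/\varepsilon$ | $GB\sqrt{\rho T/\varepsilon}+\rho\nu G^2B^2/\varepsilon^2$ | yes |
| All regular | $R=KG^2B^2+K^4\ln(KGB)$ | $\sqrt{\rho RT}$ | DNF-hard |

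*Table 1: Order of the expected surrogate regret for $GB\ge1$. Here $G$ is the slope of the loss and $\nu=\min\{K,4/\sqrt\varepsilon\}$. The first row is the baseline, essentially known from the works above. In the second row $B$ only needs to bound the operator norm of $U$; elsewhere it bounds the Frobenius norm.*

**Additional related work.** Beygelzimer et al. (2017) compete simultaneously with a one-parameter family of losses between the hinge and the squared hinge, with regret growing in $T$. Sakaue et al. (2025) let the comparator change over time while the loss stays fixed. Omniprediction (Gopalan et al., 2022) asks for one forecast that can be post-processed to do well under each loss in a family. This is a different goal, and the multiclass guarantees of Hu et al. (2026) require a horizon exponential in $K$.

Our use of affine minorants extends the familiar argument that the hinge is the best convex surrogate for two classes (Ben-David et al., 2012). Losses defined by a maximum over label subsets appear in Fathony et al. (2016), Duchi et al. (2018) and, as the top-$k$ hinge, in Lapin et al. (2015). Our decoder adapts the simplex projection of Michelot (1986). Our hardness result builds on reductions to sleeping experts by Kanade and Steinke (2014) and Emamjomeh-Zadeh et al. (2021). The new step there is to realize rankings by regular losses.

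**Notation.** We write $[K]=\{1,\dots,K\}$, $e_k$ for a basis vector, and $\mathbf 1_S$ for the indicator vector of $S$. Vector norms are Euclidean. The examples are fixed in advance and satisfy $\|x_t\|\le1$.

After guessing $y'$, the learner observes $\mathbb 1[y\ne y_t]$ for every $y$ in the out-neighbourhood $\mathrm{out}(y')$. Every label has an incoming edge. We let $\mathcal D$ be a smallest set whose out-neighbourhoods cover $[K]$, and $\rho=|\mathcal D|$. In multiclass spam filtering, $\mathrm{out}(K)=[K]$ and all other out-neighbourhoods are empty. Probability conditioned on the past is denoted by $P_t$.

**Surrogate losses.** A *loss* is a function $\ell:\mathbb R^n\times[K]\to\mathbb R_+$ such that each $\ell_y=\ell(\cdot,y)$ is convex. The number of scores $n$ is arbitrary, and $U\in\mathbb R^{n\times d}$. The loss has *slope* $G$ if each $\min\{2,\ell_y\}$ is $G$-Lipschitz. The condition $\|\nabla\ell_y\|^2\le2L\ell_y$ used for Gappletron implies slope $2\sqrt L$.

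Following Sakaue et al. (2024), the loss has *gap* $\varepsilon\in(0,\frac12]$ if for every $\theta$ some distribution $p$ satisfies $1-p(y)\le(1-\varepsilon)\ell_y(\theta)$ for all $y$. Such a $p$ exists exactly when $\sum_y\max\{0,1-(1-\varepsilon)\ell_y(\theta)\}\le1$. Equivalently,
$$\frac1{|S|}\sum_{y\in S}\ell_y(\theta)\ge\beta_{|S|}\quad\text{for all nonempty }S\subseteq[K],\qquad\text{where }\beta_s=\frac{1-1/s}{1-\varepsilon}.\tag{2}$$
Throughout, $G,B>0$, $m=\lceil1/\varepsilon\rceil$ and $H=2+GB$.

A loss with $n=K$ is *symmetric* if it is unchanged when the same permutation is applied to the scores and to the label. It is *regular* if every $\theta$ has a largest coordinate $y^\star$ such that
$$(K-1)\,\ell_y(\theta)+\min\{1,\ell_{y^\star}(\theta)\}\ge K\qquad\text{for all }y\ne y^\star.\tag{3}$$
This is the condition of van der Hoeven et al. (2021), with the minimum reflecting that their gap map takes values in $[0,1]$. Regular losses have gap $1/K$: guess uniformly with probability $\min\{1,\ell_{y^\star}\}$, and guess $y^\star$ otherwise.

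The multiclass hinge and smooth hinge are symmetric and regular. The base-2 logistic loss has gap $\frac12$, because $s\log_2s\ge2(s-1)$ for all positive integers $s$. In any base $b\ge4$, including base $K\ge4$, it has no gap, since (2) fails when two labels tie far above the rest.

Van der Hoeven et al. (2021) also allow the loss to depend on $x$ directly. We exclude this because it rules out bounded regret. On distinct points with random binary labels, a comparator could predict the majority label, and a loss chosen afterwards could be identically $1$ wherever it errs. This forces regret $\Omega(\sqrt T)$.

## 2 Peeltron

In place of a loss, Peeltron takes two feature maps $\phi^0$ and $\phi$ satisfying
$$\phi^0(x,y,z)=-\phi^0(x,z,y),\qquad\|\phi^0(x,y,z)\|^2\le2,\qquad\sum_{y\in S}\phi(x,S,y)=0.$$
Its learning rates involve $q=\gamma/\rho$ and $q'=\max\{\gamma,\varepsilon/4\}/\rho$, where $\gamma\in(0,1]$ is an exploration rate. With full information we instead set $\gamma=0$ and $q=q'=1$.

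> **Algorithm 1: Peeltron**
>
> **Require:** dominating set $\mathcal D$, gap $\varepsilon$, exploration rate $\gamma$, maps $\phi^0,\phi$.
>
> Set $w^0_1=0$ and $w_1=0$. For $t=1,\dots,T$:
>
> 1. Obtain $x_t$ and compute the margins $M_t(y)=\min_{z\ne y}\langle w^0_t,\phi^0(x_t,y,z)\rangle$.
> 2. If $M_t(y^\star)\ge\frac12$ for some $y^\star$, the round is *confident*. Set $p_t=e_{y^\star}$.
> 3. Otherwise the round is *hesitant*. Define the bids $b_t(S,y)=\frac{1-\varepsilon/4}{|S|}+\langle w_t,\phi(x_t,S,y)\rangle$ and start from $S=[K]$.
>    - While some $y\in S$ has $b_t(S,y)<0$, record $S_t(y)=S$ and remove $y$ from $S$.
>    - Record $S_t(y)=S$ for the remaining labels, and set $p_t=\sum_{y\in S}b_t(S,y)e_y+\frac{\varepsilon}{4\rho}\mathbf 1_{\mathcal D}$.
> 4. Guess $y'_t\sim(1-\gamma)p_t+\frac\gamma\rho\mathbf 1_{\mathcal D}$. Let $v_t=\mathbb 1[y_t\in\mathrm{out}(y'_t)]\big/P_t(y_t\in\mathrm{out}(y'_t))$.
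> 5. If $v_t>0$, update at most one of the two vectors.
>    - If the round is hesitant and $|S_t(y_t)|\ge2$, set $w_{t+1}=w_t+\frac{\varepsilon q'}{16}v_t\,\phi(x_t,S_t(y_t),y_t)$.
>    - Otherwise, if $M_t(y_t)<\frac12$, set $w^0_{t+1}=w^0_t+\frac{\varepsilon q}{4}v_t\,\phi^0(x_t,y_t,z_t)$, where $z_t$ attains $M_t(y_t)$.

The bids on any set sum to $1-\varepsilon/4$. Peeling therefore ends at a nonempty set, and $p_t$ is a distribution.

The two vectors have different roles. The vector $w_t$ is expensive to learn, but it is only needed in hesitant rounds, where exploration runs at a rate independent of $T$. The vector $w^0_t$ compares pairs of labels and decides when to stop hesitating. Only $w^0_t$ contributes to the $\sqrt T$ term.

We say that $(u^0,u)$ *certifies* a nonnegative function $f(x,y)$ if, for all $\|x\|\le1$, all $y\ne z$, and all $S\ni y$ with $|S|\ge2$,
$$f(x,y)\ge\frac{1+\varepsilon}2-\langle u^0,\phi^0(x,y,z)\rangle,\tag{4}$$
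$$f(x,y)\ge1-\frac{1-\varepsilon/4}{|S|}+\frac{\varepsilon}{32}\|\phi(x,S,y)\|^2-\langle u,\phi(x,S,y)\rangle.\tag{5}$$

**Lemma 1.** *If $(u^0,u)$ certifies $f$, then for every realization of the guesses,*
$$\sum_{t=1}^Tv_t\big(1-p_t(y_t)-f(x_t,y_t)\big)\le\Lambda:=\frac{2\|u^0\|^2}{\varepsilon q}+\frac{8\|u\|^2}{\varepsilon q'}.$$

*Proof.* Since $\mathcal D$ is dominating, $v_t\le1/q$ in all rounds and $v_t\le1/q'$ in hesitant rounds. Write $r_t=1-p_t(y_t)-f(x_t,y_t)$, and let $g_t$ be the feature vector used in the update. We consider the rounds with $v_t>0$. If there is no update, then $p_t(y_t)=1$ and $r_t\le0$.

Suppose $w_t$ is updated. Whether $y_t$ was removed or survived, $p_t(y_t)\ge b_t(S_t(y_t),y_t)$. So (5) gives $r_t\le\langle u-w_t,g_t\rangle-\frac\varepsilon{32}\|g_t\|^2$. With $\eta=\varepsilon q'/16$,
$$v_t\langle u-w_t,g_t\rangle=\frac{\|u-w_t\|^2-\|u-w_{t+1}\|^2}{2\eta}+\frac\eta2v_t^2\|g_t\|^2 .$$
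The last term is at most $v_t\frac\varepsilon{32}\|g_t\|^2$. Hence $v_tr_t$ sums to at most $\|u\|^2/(2\eta)$ over these rounds.

Suppose $w^0_t$ is updated. In a confident round $y_t\ne y^\star$, and antisymmetry gives $\langle w^0_t,g_t\rangle\le-\frac12$. In a hesitant round $y_t$ is the only survivor, so $1-p_t(y_t)\le\varepsilon/4$, while $\langle w^0_t,g_t\rangle<\frac12$. In both cases (4) gives $r_t\le\langle u^0-w^0_t,g_t\rangle-\varepsilon/4$. With $\eta^0=\varepsilon q/4$ we have $\frac{\eta^0}2v_t^2\|g_t\|^2\le v_t\varepsilon/4$. The same identity bounds the sum over these rounds by $\|u^0\|^2/(2\eta^0)$. ∎

Certificates come from convex duality, through the next lemma, which is proved in Appendix A. For $y\in S$ and $|S|\ge2$, let $\Delta(S,y)=e_y-\frac1{|S|-1}\mathbf 1_{S\setminus\{y\}}$.

**Lemma 2.** *Let $\ell$ have gap $\varepsilon$ and slope $G$.*

1. *For every $S$ with $|S|\ge2$ there are $G$-Lipschitz affine functions $a_{S,y}$, $y\in S$, that sum to zero and satisfy $\ell_y\ge\beta_{|S|}-a_{S,y}$.*
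2. *If $\ell$ is symmetric, there are $c_2,\dots,c_K\in[-G,G]$ such that $\ell_y(\theta)\ge\beta_s-c_s\langle\Delta(S,y),\theta\rangle$ whenever $y\in S$ and $|S|\ge s$.*
3. *If $\ell$ is symmetric and regular, part 2 holds with $\beta_2$ replaced by $1$.*

## 3 Bounds that Hold in Expectation

We begin with the class of all losses. Let $N_m=\sum_{s=2}^ms^2\binom Ks$, which is at most $\min\{4K^m,K^22^K\}$. The feature maps, the tuning of $\gamma$, and the proofs for this section are in Appendix B.

**Theorem 1.** *There are feature maps with which Peeltron takes time $O(N_m(d+K))$ per round and satisfies, on every feedback graph,*
$$\mathbb E[\mathcal R_T(\ell,U)]\le4KH\sqrt{\frac{\rho T}\varepsilon}+\frac{32\rho N_mH^2}{\varepsilon^2}$$
*for all $\ell$ with gap $\varepsilon$ and slope $G$ and all $\|U\|_{\mathrm{op}}\le B$. With full information the bound is $10N_mH^2/\varepsilon$.*

The exponent $m$ arises because it is the least $s$ with $\beta_s\ge1$. On a set of more than $m$ labels, averaging the certificates of its $m$-subsets already suffices, so such sets need no parameters of their own. The remaining slack may be as small as $1/|S|$, but averaging shrinks the squared norm of the update by a comparable factor.

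For symmetric losses, Lemma 2 leaves one unknown scale for each set size, and nearby sizes can share a scale.

**Theorem 2.** *Let $\nu=\min\{K,4/\sqrt\varepsilon\}$. There are feature maps with which Peeltron takes time $O(\nu Kd+K^2)$ per round and satisfies, on every feedback graph,*
$$\mathbb E[\mathcal R_T(\ell,U)]\le GB\sqrt{\frac{8\rho T}\varepsilon}+\frac{32\rho\nu G^2B^2}{\varepsilon^2}$$
*for all symmetric $\ell$ with gap $\varepsilon$ and slope $G$ and all $\|U\|_F\le B$. With full information the bound is $10\nu G^2B^2/\varepsilon$. If $\varepsilon=1/K$ and $\ell$ is also regular, the same runs satisfy the bounds $9GB\sqrt{\rho KT}$ and $10KG^2B^2$.*

With $\varepsilon=1/K$, a single run recovers Gappletron's worst-case rates for every symmetric regular loss. It also competes with losses well below the regular ones, such as the base-2 logistic loss divided by $2(1-1/K)$. With $\varepsilon=\frac12$, the theorem extends the multiclass logistic rates of Sakaue et al. (2024) and Shibukawa et al. (2025) to all symmetric losses with that gap at once. With full information, Peeltron needs to know neither $G$ nor $B$.

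Regularity alone also keeps the price polynomial, although the algorithm is inefficient.

**Theorem 3.** *Let $R=2KG^2B^2+9K^4\ln(17K^3H)$. There is a full information algorithm with $\mathbb E[\mathcal R_T(\ell,U)]\le R$ for all regular $\ell$ with slope $G$ and all $\|U\|_F\le B$. On every feedback graph, the bound $2\sqrt{\rho RT}$ is achievable.*

The first term of $R$ is needed even for the smooth hinge alone, by the $\Omega(KB^2)$ lower bound of van der Hoeven et al. (2021).

## 4 Bounds that Hold with High Probability

Lemma 1 holds for every realization, so part of the gap can be spent on concentration. We state the result for symmetric losses and prove it in Appendix C.

**Theorem 4.** *Fix $\delta\in(0,1)$ and let $Z=G^2B^2+(2+2GB)\ln(3/\delta)$. Run the algorithm of Theorem 2 with gap parameter $\varepsilon/2$ and $\gamma=\min\{1,\sqrt{\rho Z/(\varepsilon T)}\}$. With probability at least $1-\delta$, simultaneously for all symmetric $\ell$ with gap $\varepsilon$ and slope $G$ and all $\|U\|_F\le B$,*
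$$\mathcal R_T(\ell,U)=O\left(\sqrt{\frac{\rho ZT}\varepsilon}+\frac{\rho\nu G^2B^2}{\varepsilon^2}\right).$$
*With full information and $\gamma=0$, the bound is $O\big((\nu G^2B^2+\ln(3/\delta))/\varepsilon\big)$.*

## 5 Lower Bounds

Let $\mathcal R^\star_T$ be the minimax expected surrogate regret. The learner knows the graph and $T,\varepsilon,G,B$. The adversary chooses the dimension, the examples, a loss with gap $\varepsilon$ and slope $G$, and a comparator with $\|U\|_{\mathrm{op}}\le B$.

**Corollary 1.** *Fix $\varepsilon\in(0,\frac12]$, and let $K$ and $GB$ exceed a constant depending on $\varepsilon$. Up to factors depending only on $\varepsilon$,*
$$\mathcal R^\star_T\asymp\begin{cases}\min\{T,\ K^{\lceil1/\varepsilon\rceil}G^2B^2\}&\text{with full information,}\\[2pt]\min\{T,\ K^{\lceil1/\varepsilon\rceil}G^2B^2+KGB\sqrt T\}&\text{for multiclass spam filtering.}\end{cases}$$

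The corollary follows from Theorem 1 together with Theorems 6 and 7 in Appendix D. In the first construction, each example announces a block of candidate labels, and its label is uniform in that block. No $m$ labels lie together in two blocks, which allows about $K^m$ blocks. We show that the convex hulls of any $m$ classes then stay apart. A loss measuring the distance to these hulls leaves at most $m-1$ candidates at each point, whereas the learner must guess from a whole block.

The large regret is due to not knowing the loss, and it persists under the Frobenius norm. When $GB$ is a large constant, the full information construction uses $O(\ln K)$ scores and has $G\|U\|_F=O(\sqrt{\ln K})$. For comparators of this size, any known loss admits regret $O(\ln K)$ by Lemma 4 below, while an unknown loss forces $\Omega(K^m)$. Theorem 6 also gives regret $2^{\Omega(K)}$ at gap $1/K$, using $K$ scores and norms polynomial in $K$. So regularity in Theorem 3 cannot be replaced by the gap that it implies.

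The next result, also proved in Appendix D, indicates that Theorem 3 has no efficient counterpart.

**Theorem 5.** *Suppose a full information algorithm runs in time polynomial in $K,d,T$ and, for some constants $c,\alpha>0$, satisfies $\mathbb E[\mathcal R_T(\ell,U)]\le(Kd)^cT^{1-\alpha}$ for all regular $\ell$ with $\|\nabla\ell_y\|^2\le8\ell_y$ and all $\|U\|_F\le K^2$. Then DNF formulas are PAC learnable in polynomial time.*

The conclusion is false if local pseudorandom generators with arbitrary polynomial stretch exist (Daniely and Vardi, 2021).

## 6 Future work

We do not know whether an efficient algorithm can avoid the factor $\nu$ in Theorem 2, or whether Theorem 3 needs an additive term. Corollary 1 settles two feedback graphs, and we do not claim that the dependence on $\rho$ or $T$ is optimal for the others. Finally, a smaller $\varepsilon$ admits smaller losses but costs more regret. It would be useful to balance the two from the data under partial feedback.

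## References

- S. Ben-David, D. Loker, N. Srebro, K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.
- A. Beygelzimer, F. Orabona, C. Zhang. Efficient online bandit multiclass learning with $\tilde O(\sqrt T)$ regret. *ICML*, 2017.
- A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.
- J. Duchi, K. Khosravi, F. Ruan. Multiclass classification, information, divergence and surrogate risk. *Annals of Statistics*, 2018.
- E. Emamjomeh-Zadeh, C.-Y. Wei, H. Luo, D. Kempe. Adversarial online learning with changing action sets: efficient algorithms with approximate regret bounds. *ALT*, 2021.
- R. Fathony, A. Liu, K. Asif, B. Ziebart. Adversarial multiclass classification: a risk minimization perspective. *NeurIPS*, 2016.
- Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
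- P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. *ITCS*, 2022.
- D. Helmbold, N. Littlestone, P. Long. Apple tasting. *Information and Computation*, 2000.
- D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. *NeurIPS*, 2020.
- D. van der Hoeven, F. Fusco, N. Cesa-Bianchi. Beyond bandit feedback in online multiclass classification. *NeurIPS*, 2021.
- L. Hu, K. Tian, C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577, 2026.
- V. Kanade, T. Steinke. Learning hurdles for sleeping experts. *ACM Transactions on Computation Theory*, 2014.
- M. Kearns, R. Schapire, L. Sellie. Toward efficient agnostic learning. *Machine Learning*, 1994.
- M. Lapin, M. Hein, B. Schiele. Top-$k$ multiclass SVM. *NeurIPS*, 2015.
- C. Michelot. A finite algorithm for finding the projection of a point onto the canonical simplex of $\mathbb R^n$. *JOTA*, 1986.
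- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- S. Sakaue, H. Bao, Y. Cao. Non-stationary online structured prediction with surrogate losses. arXiv:2510.07086, 2025.
- S. Sakaue, H. Bao, T. Tsuchiya, T. Oki. Online structured prediction with Fenchel–Young losses and improved surrogate regret for online multiclass classification with logistic loss. *COLT*, 2024.
- Y. Shibukawa, T. Tsuchiya, S. Sakaue, K. Yamanishi. Bandit and delayed feedback in online structured prediction. *NeurIPS*, 2025.

## A Details of Section 2 (Peeltron)

We use two normalizations of a loss with slope $G$.

**(N1)** Replace $\ell_y$ by $\bar\ell_y(\theta)=\inf_{\theta'}\{\ell_y(\theta')+G\|\theta-\theta'\|\}$. This function is convex and $G$-Lipschitz, and $\min\{2,\ell_y\}\le\bar\ell_y\le\ell_y$. Symmetry is preserved. The gap and regularity depend only on $\min\{2,\ell\}$, since $2(1-\varepsilon)\ge1$ and $2(K-1)\ge K$. They are therefore preserved too.

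**(N2)** After (N1), replace every $\ell_y$ with $\ell_y(0)>H$ by the constant $2$. Such a function exceeds $2$ on the ball of radius $B$, so the loss does not increase there. The gap and regularity are preserved because $\min\{2,\ell\}$ does not decrease anywhere. Afterwards $\ell_y(0)\le H$ for all $y$.

**Lemma 3.** *If $F_1,\dots,F_s:\mathbb R^n\to\mathbb R$ are convex and $\sum_iF_i\ge c$, then they have affine minorants whose sum is identically $c$. If $F_i$ is $G$-Lipschitz, so is its minorant.*

*Proof.* The conjugate of a sum of finite convex functions is the infimal convolution of their conjugates, and the infimum is attained (Rockafellar, 1970, Theorem 16.4). Since $(\sum_iF_i)^*(0)\le-c$, there are vectors $g_i$ summing to zero with $\sum_iF_i^*(g_i)\le-c$. The minorants $\langle g_i,\cdot\rangle-F^*_i(g_i)$ sum to a constant that is at least $c$, and we lower one of them to get equality. Comparing growth along the ray through $g_i$ gives $\|g_i\|\le G$. ∎

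*Proof of Lemma 2.* Apply (N1). Part 1 then follows from (2) and Lemma 3.

For part 2, fix a set $A$ of size $s$, and let $\pi$ range over the permutations that preserve $A$. Symmetry gives $\ell_y(\theta)\ge\beta_s-a_{A,\pi(y)}(\pi\theta)$. We may therefore replace $a_{A,y}(\theta)$ by its average $\bar a_y(\theta)=\mathbb E_\pi\,a_{A,\pi(y)}(\pi\theta)$. The averages are $G$-Lipschitz, sum to zero, and satisfy $\bar a_{\pi(y)}(\pi\theta)=\bar a_y(\theta)$. Hence
$$\bar a_y(\theta)=b+c\,\theta_y+c'\sum_{k\in A\setminus\{y\}}\theta_k+c''\sum_{k\notin A}\theta_k,$$
with coefficients independent of $y$. Summing over $y\in A$ shows that the first and last terms vanish and that $c+(s-1)c'=0$. Thus $\bar a_y(\theta)=c\langle\Delta(A,y),\theta\rangle$ with $|c|\le G$. By symmetry, $c_s=c$ works for every set of size $s$. For a larger set $S$, average over its $s$-subsets containing $y$, for which the mean of $\Delta(A,y)$ is $\Delta(S,y)$.

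For part 3, the function $\ell_y+\ell_z$ is convex and invariant under swapping $\theta_y$ and $\theta_z$. It therefore does not increase when both coordinates are replaced by their mean. At the resulting point $\ell_y=\ell_z$, and one of the two is at least $1$ by (3). So $\ell_y+\ell_z\ge2$ everywhere, and we use this in place of (2). ∎

## B Details of Section 3 (Bounds that hold in expectation)

Suppose that $f(x,y)=\ell(Ux,y)$ has a certificate with $\|u^0\|^2\le A_0$ and $\|u\|^2\le A_1$. The conditional mean of $v_t$ is $1$, and the conditional error probability is at most $1-p_t(y_t)+\gamma$. Lemma 1 thus gives $\mathbb E[\mathcal R_T]\le\gamma T+\Lambda$.

With full information this is $(2A_0+8A_1)/\varepsilon$. Otherwise we set $\gamma=\min\{1,\sqrt{2\rho A_0/(\varepsilon T)}\}$ and obtain
$$\mathbb E[\mathcal R_T]\le\sqrt{\frac{8\rho A_0T}\varepsilon}+\min\left\{\frac{32\rho A_1}{\varepsilon^2},\ \frac{2A_1}{A_0}\sqrt{\frac{8\rho A_0T}\varepsilon}\right\}.\tag{6}$$
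When $\gamma=1$, this follows directly from $\mathcal R_T\le T$.

Two observations simplify the verification of certificates. First,
$$\beta_s\ge1-\frac1s+\frac\varepsilon2\qquad\text{for all }s\ge2.\tag{7}$$
Second, if $\|\phi(x,S,y)\|^2\le4$, then (5) is implied by
$$f(x,y)\ge1-\frac1{|S|}+\frac\varepsilon4-\langle u,\phi(x,S,y)\rangle.\tag{8}$$

*Proof of Theorem 1.* Take orthonormal vectors $e_{A,k}$ indexed by $k\in A\subseteq[K]$ with $|A|\le m$. For these sets define
$$\phi(x,A,y)=\Big(e_{A,y}-\frac1{|A|}\sum_{k\in A}e_{A,k}\Big)\otimes(x,1),$$
which has squared norm at most $2$. For $|S|>m$, let $\phi(x,S,y)$ be the mean of $\phi(x,A,y)$ over the $m$-subsets $A$ of $S$ containing $y$. Grouping terms by $A$ shows that $\sum_{y\in S}\phi(x,S,y)=0$. Let $\phi^0(x,y,z)=\phi(x,\{y,z\},y)$. The inner products and the update take time $O(N_md)$, and each of the at most $K$ peeling steps takes time $O(N_m)$.

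Apply (N1), (N2) and Lemma 2. Let $u$ have block $\big(U^\top\nabla a_{A,k},\,a_{A,k}(0)\big)$ at position $(A,k)$ for $2\le|A|\le m$, and let $u^0$ keep only the blocks with $|A|=2$. The functions $a_{A,k}$ sum to zero, so $\langle u,\phi(x,A,y)\rangle=a_{A,y}(Ux)$. Then (7) gives (4), and it gives (8) for $|S|\le m$.

For $s=|S|>m$, averaging and $\beta_m\ge1$ give $f(x,y)\ge1-\langle u,\phi(x,S,y)\rangle$. The averaged vectors are orthogonal, so
$$\|\phi(x,S,y)\|^2\le\frac2{\binom{s-1}{m-1}}\le\frac2{s-1}.$$
Since $\frac{\varepsilon}{16(s-1)}\le\frac{1-\varepsilon/4}s$, condition (5) holds.

It remains to bound the norms. For $|A|=s$, the intercepts $b_k=a_{A,k}(0)$ sum to zero and satisfy $b_k\ge-\ell_k(0)\ge-H$. Therefore
$$\sum_kb_k^2=\sum_k(b_k+H)^2-sH^2\le(s^2-s)H^2 .$$
The linear parts contribute at most $sH^2$. We may thus take $A_1=N_mH^2$ and $A_0=4\binom K2H^2\le\min\{2K^2H^2,A_1\}$. Substituting these values proves both bounds. ∎

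*Proof of Theorem 2.* Let $I(s)=\lfloor4/(\varepsilon s)\rfloor$ for $2\le s\le K$. Splitting the range at $s=2/\sqrt\varepsilon$ shows that $I$ takes at most $\nu$ values. Take an orthonormal vector $e_i$ for each value $i$, and one more vector $e_*$. Define
$$\phi^0(x,y,z)=(e_y-e_z)\otimes x,\qquad\phi(x,S,y)=(e_*+e_{I(|S|)})\otimes\Delta(S,y)\otimes x,$$
with $\phi=0$ on singletons. These maps are admissible, and $\|\phi\|^2\le4$. A round needs $O(\nu)$ matrix-vector products and $O(K)$ time for each peeling step.

Let $s_i\ge2$ be the least size with $I(s_i)=i$. Set $u^0=c_2U$ and $u=\sum_ie_i\otimes c_{s_i}U$. If $I(|S|)=i$, then $|S|\ge s_i$ and $1/s_i-1/|S|<\varepsilon/4$. Lemma 2 and (7) now give (4) and (8), with $A_0=G^2B^2$ and $A_1=\nu G^2B^2$.

If $\ell$ is also regular and $\varepsilon=1/K$, take instead $u=e_*\otimes c_2U$, with $c_2$ from part 3 of Lemma 2. Then (8) holds because $1/|S|\ge\varepsilon$. Now $A_1=A_0$, and we use the second term of the minimum in (6). ∎

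For Theorem 3 we need the surrogate gap argument for a known loss, in a form that requires no smoothness.

**Lemma 4.** *Let $f_1,\dots,f_K:\mathbb R^n\to\mathbb R$ be convex and $G$-Lipschitz. Suppose $\sigma>0$ and $\sum_{y\in S}f_y\ge|S|-1+\sigma|S|$ whenever $|S|\ge2$. There is a full information algorithm, whose distributions $p_t$ depend only on the data, such that for all $U$,*
$$\sum_t\big(1-p_t(y_t)\big)\le\sum_t\max\{0,f_{y_t}(Ux_t)\}+\frac{G^2\|U\|_F^2}{4\sigma}.$$

After (N1), a loss with gap $\varepsilon$ qualifies with $\sigma=\varepsilon/2$, by (7).

*Proof.* Start from $W_1=0$ and let $b_y=1+\sigma-f_y(W_tx_t)$. If at least two of the $b_y$ are positive, the positive ones sum to at most $1$, and we choose $p_t$ with $p_t(y)\ge b_y$ for all $y$. Otherwise we put all the mass on a label maximizing $b_y$.

In either case, $p_t(y_t)<1$ implies $1-p_t(y_t)\le f_{y_t}(W_tx_t)-\sigma$. In exactly the rounds with $p_t(y_t)<1$, take a subgradient step of size $\eta=2\sigma/G^2$ on $W\mapsto f_{y_t}(Wx_t)$. Over $J$ such rounds, the regret of gradient descent is at most $\|U\|_F^2/(2\eta)+\sigma J$. The slack $\sigma$ in each round cancels the last term. ∎

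*Proof of Theorem 3.* We first reduce to a finite-dimensional family. Apply (N1) and (N2), and fix $y\ne z$. At every $\theta$,
$$\max\{(K-1)\ell_y+\ell_z,\ \ell_y+(K-1)\ell_z\}\ge K .$$
Indeed, either both losses are at least $1$, or one of the two labels is $y^\star$ and (3) applies.

If the maximum of two finite convex functions is everywhere at least $K$, then so is some fixed convex combination of them (Rockafellar, 1970, Theorem 21.1). Hence $\lambda_{yz}\ell_y+\lambda_{zy}\ell_z\ge1$ for some $\lambda_{yz},\lambda_{zy}\ge1/K$ summing to one. Lemma 3 yields $G$-Lipschitz affine functions $a_{yz}\le\ell_y$ and $a_{zy}\le\ell_z$ with
$$\lambda_{yz}(a_{yz}-1)=\lambda_{zy}(1-a_{zy}).\tag{9}$$

Let $f_y=\max\{0,\max_{z\ne y}a_{yz}\}\le\ell_y$. At any point, either all $f_y\ge1$, or some $f_z=1-\xi$ with $0<\xi\le1$. In the second case (9) gives $f_y\ge1+\xi/(K-1)$ for every $y\ne z$. In both cases, for $s=|S|\ge2$,
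$$\sum_{y\in S}f_y\ge s-1+\frac{s-1}{K-1}\ge s-1+\frac s{2K}.$$

Next we discretize. The tuple $f$ is determined by the intercepts $a_{yz}(0)$ and the coordinates of $B\nabla a_{yz}$. These are at most $K^3$ numbers, and by (N2) and (9) they lie in $[-KH,KH]$. Divide this cube into cells of side $1/(8K^2)$. From each cell that contains the tuple of some regular loss, keep one such tuple. We keep $J\le(17K^3H)^{K^3}$ tuples. For every regular $\ell$, one of them, $f'$, satisfies $f'-\frac1{4K}\le\ell$ on the ball of radius $B$.

Let $\lambda=1/(8K)$. For each kept tuple, run the algorithm of Lemma 4 on $(f'-\frac1{4K})/(1+\lambda)$. This function has Lipschitz constant $G/(1+\lambda)$ and qualifies with $\sigma=1/(8K(1+\lambda))$. So, for every $(\ell,U)$, some copy has total error probability $L^*$ with
$$(1+\lambda)L^*\le\sum_t\ell(Ux_t,y_t)+2KG^2B^2 .$$
Mix the copies using Hedge with parameter $b=1/(1+\lambda)$. The loss of Hedge is at most $(L^*\ln(1/b)+\ln J)/(1-b)$ (Freund and Schapire, 1997), which is at most $(1+\lambda)L^*+9K\ln J$. This proves the bound $R$ on every sequence.

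For a feedback graph we use subsampling, as in Helmbold et al. (2000). Assign to each label one node of $\mathcal D$ that observes it. With probability $\gamma$, explore a uniform node of $\mathcal D$; otherwise follow the full information algorithm. Pass an example to that algorithm only when exploration selects the node assigned to its label. This event is observable and has probability $\gamma/\rho$ whatever the label. The guarantee on the passed examples gives
$$\frac\gamma\rho\,\mathbb E\sum_t\big(1-p_t(y_t)-\ell(Ux_t,y_t)\big)\le R.$$
Hence $\mathbb E[\mathcal R_T]\le\min\{T,\ \gamma T+\rho R/\gamma\}$, and we take $\gamma=\min\{1,\sqrt{\rho R/T}\}$. ∎

## C Details of Section 4 (Bounds that hold with high probability)

*Proof of Theorem 4.* The examples are fixed in advance, so it suffices to treat one pair $(\ell,U)$ whose total loss is within $1$ of the infimum over the class.

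After (N1), the loss $(1-\varepsilon/2)\ell$ has gap $\varepsilon/2$. For its certificate from Theorem 2, the right-hand sides of (4) and (5) are at most $F=2+2GB$. The same vectors therefore certify $f(x,y)=\min\{F,(1-\varepsilon/2)\ell(Ux,y)\}$. Write $f_t=f(x_t,y_t)$ and $\mu_t=1-p_t(y_t)$.

Let $X_t\in[0,c]$ be adapted with conditional means $\bar X_t$, and let $0<\lambda\le1$. Since $e^a\le1+a+a^2$ for $|a|\le1$, the conditional mean of $e^{\pm\lambda X_t/c}$ is at most $e^{(\pm\lambda+\lambda^2)\bar X_t/c}$. By Markov's inequality, for either choice of sign,
$$\pm\sum_t(X_t-\bar X_t)\le\lambda\sum_t\bar X_t+\frac c\lambda\ln\frac3\delta$$
with probability at least $1-\delta/3$.

Apply this to the mistake indicators, to $v_t\mu_t$ and to $v_tf_t$, with $\lambda=\varepsilon/8$. Put $\iota=\frac F{\lambda q}\ln\frac3\delta$. Together with Lemma 1, with probability at least $1-\delta$,
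$$\sum_t\mathbb 1[y'_t\ne y_t]\le(1+\lambda)\Big(\gamma T+\sum_t\mu_t\Big)+\iota,$$
$$(1-\lambda)\sum_t\mu_t\le(1+\lambda)\sum_tf_t+\Lambda+2\iota .$$
Because $(1+\lambda)^2/(1-\lambda)\le1+\varepsilon/2$, we get $\mathcal R_T\le2(\gamma T+\Lambda)+4\iota$. Substituting $\gamma$ proves the first claim, which is trivial if $\gamma=1$.

With full information $v_t=1$. Only the first concentration inequality is then needed, with $c=1$. ∎

## D Details of Section 5 (Lower Bounds)

The two information-theoretic bounds share one construction. Fix integers $2\le k\le s\le K-1$ and $r\ge1$. Let $\mathcal B$ be a maximal family of $s$-subsets of $[K-1]$, called blocks, such that no $k$ labels lie in two blocks. A block shares at least $k$ labels with at most $\binom sk\binom{K-1-k}{s-k}$ sets of size $s$. By maximality,
$$|\mathcal B|\ge\binom{K-1}k\Big/\binom sk^2.\tag{10}$$

Choose unit vectors $\zeta_1,\dots,\zeta_{K-1}$ whose pairwise inner products are at most $1/(64ks)$ in absolute value. By Hoeffding's inequality, normalized random sign vectors in dimension $O(k^2s^2\ln K)$ have this property with positive probability. Let $\zeta_S=\frac1s\sum_{y\in S}\zeta_y$.

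An *example of block $S$* has a label in $S$ and features $(\zeta_S,\omega)/\sqrt2$ with $\|\omega\|\le1$. We call a finite set of examples *blockwise separable* if, for every block $S$ and all distinct $y,z\in S$, there is a vector $a$ such that:

- $\|a\|\le\sqrt r$, and $|\langle a,\omega\rangle|\le1$ for all examples;
- $\langle a,\omega-\omega'\rangle\ge\frac12$ whenever $\omega$ and $\omega'$ come from examples of block $S$ with labels $y$ and $z$ respectively.

**Lemma 5.** *Suppose the examples are blockwise separable and $GB\ge400(ks+\sqrt r)$. Then there is a loss with gap $\varepsilon$ and slope $G$ under which $U=BI$ has loss $\beta_{k-1}$ on every example.*

*Proof.* Let $C_y$ be the convex hull of the features with label $y$, and let $\delta=1/(100(ks+\sqrt r))$. We claim that no point is within distance $\delta$ of $k$ of these hulls.

Otherwise there are a set $A$ of $k$ labels and points $\xi_y\in C_y$, $y\in A$, at pairwise distance at most $2\delta$. Write $\xi_y$ as the mean of a distribution $Q_y$ on examples with label $y$. For $z\in A$, consider the functional $x\mapsto\sqrt2\,s\langle(\zeta_z,0),x\rangle$. It has norm $\sqrt2\,s$, and on an example of block $S$ it is within $1/(64k)$ of $\mathbb 1[z\in S]$. Since $Q_z(z\in S)=1$, comparing its values at $\xi_y$ and $\xi_z$ gives
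$$Q_y(z\notin S)\le\frac1{32k}+2\sqrt2\,s\delta\le\frac1{16k}.$$
Thus $Q_y(A\subseteq S)\ge\frac{15}{16}$ for every $y\in A$. Only one block $S_0$ can contain $A$.

Take distinct $y,z\in A$, their vector $a$ for $S_0$, and independent examples from $Q_y$ and $Q_z$. Both belong to $S_0$ with probability at least $\frac78$. Therefore
$$\tfrac3{16}=\tfrac78\cdot\tfrac12-\tfrac18\cdot2\le\mathbb E\langle a,\omega-\omega'\rangle=\sqrt2\,\langle(0,a),\xi_y-\xi_z\rangle\le2\sqrt{2r}\,\delta<\tfrac3{100}.$$
This contradiction proves the claim.

Now define
$$f_y(\theta)=1-\frac1{k-1}+\frac{\operatorname{dist}(\theta,C_y)^2}{(k-1)\delta^2},$$
with $f_y\equiv1$ for labels that do not occur. At each point, at most $k-1$ labels have $f_y<1$. Giving each of them probability at least $1/(k-1)$ shows that $\ell=f/(1-\varepsilon)$ has gap $\varepsilon$.

This loss is convex and equals $\beta_{k-1}$ on the examples. It satisfies $\|\nabla\ell_y\|^2\le8\ell_y/\delta^2$, so it has slope $4/\delta\le GB$. The required loss is $\ell(\theta/B,y)$. ∎

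**Theorem 6.** *The following hold on every feedback graph.*

1. *For each $\varepsilon$ there are $c,C>0$ such that $\mathcal R_T^\star\ge c\min\{T,K^mG^2B^2\}$ whenever $K,GB\ge C$. The instances have $n=d=O(\ln K+G^2B^2)$.*
2. *If $\varepsilon=1/K$, $K\ge481$ and $GB\ge K^2$, then $\mathcal R^\star_T\ge\frac1K\min\{T,2^{\lfloor(K-1)/240\rfloor}\}$. The instances have $n=d=K$.*

*Proof.* Suppose that $\beta_{k-1}\le1-2/s$. For each $S\in\mathcal B$ and $i\in[r]$, present one example with $\omega=e_i$ and an independent uniform label in $S$. Stop early if $T$ rounds are reached. Every outcome is blockwise separable: take $a$ to be the sum of the $e_i$ labelled $y$ in block $S$.

The learner errs on each example with probability at least $1-1/s$, while the comparator of Lemma 5 pays $\beta_{k-1}$. For some outcome of the labels, the expected regret is therefore at least $\min\{T,r|\mathcal B|\}/s$.

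Fill any remaining rounds with the example $(0,K)$, and use $f_K(\theta)=\|\theta\|^2/\delta^2$ in the proof of Lemma 5. The other hulls are at distance at least $1/\sqrt{2r}\ge2\delta$ from the origin. Wherever $f_K<1$, all other $f_y$ are at least $1$, so the gap is preserved. The comparator pays nothing in these rounds.

For part 1, take $k=m$. Since $m-1<1/\varepsilon$, we have $\beta_{m-1}<1$. Set $s=\max\{m,\lceil2/(1-\beta_{m-1})\rceil\}$, $C=800ms$ and $r=\lfloor(GB/800)^2\rfloor$, and apply (10).

For part 2, take $k=\lfloor(K-1)/240\rfloor$, $s=4k$, $r=1$, and orthonormal $\zeta_y\in\mathbb R^{K-1}$. Then $400(ks+1)\le K^2$, and
$$\beta_{k-1}\le\frac{1-1/k}{1-1/(2k)}\le1-\frac2s.$$
By (10), $|\mathcal B|\ge(240/(4e)^2)^k\ge2^k$. ∎

The next proof runs the hidden-segment argument for apple tasting (Helmbold et al., 2000; van der Hoeven et al., 2021) separately for each pair of labels.

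**Theorem 7.** *Let $K\ge3$, $GB\ge3200$, $r=\lfloor(GB/800)^2\rfloor$ and $P=r\binom{K-1}2$. For multiclass spam filtering with $T\ge4P$, we have $\mathcal R^\star_T\ge\sqrt{PT}/6$.*

*Proof.* Take $k=s=2$, so that the blocks are all pairs in $[K-1]$. Let $N=\lfloor\sqrt{T/P}\rfloor\ge2$. For each block $S=\{y,z\}$ with $y<z$ and each $i\in[r]$, run a phase of $N$ segments, each lasting $N$ rounds. Segment $j$ uses $\omega=e_i\otimes e_j$. The label is $z$ in one uniformly random segment $j(S,i)$ and $y$ in the others. Fill any remaining rounds by repeating the last example.

The vectors $\pm\sum_ie_i\otimes e_{j(S,i)}$ show that the examples are blockwise separable. Lemma 5 gives a comparator with loss $\beta_1=0$.

Fix a phase, the earlier phases, and the learner's random bits. Consider the hypothetical run in which the whole phase is labelled $y$. Let $Q$ be the set of segments in which the learner ever guesses a label other than $y$. The real run agrees with the hypothetical one until the hidden segment begins.

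If the hidden segment is outside $Q$, the two runs also agree during it, because guessing $y$ gives no feedback. The learner then makes $N$ mistakes. If the hidden segment is the $h$-th element of $Q$, the learner has already made at least $h-1$ mistakes in this phase. The expected number of mistakes in the phase is thus at least
$$\frac1N\sum_{h=1}^N(h-1)=\frac{N-1}2\ge\frac16\sqrt{T/P}.$$
Summing over the $P$ phases proves the theorem. ∎

In Corollary 1, the remaining range $T<4P$ is covered by Theorem 6, which gives $\Omega(T)$ there because $m\ge2$.

*Proof of Theorem 5.* A polynomial-time agnostic learner for disjunctions yields a polynomial-time PAC learner for DNF (Kearns et al., 1994). We construct the former.

Let $(\xi,b)\in\{0,1\}^k\times\{0,1\}$ follow an arbitrary distribution, and write $\operatorname{acc}(h)=\Pr(h(\xi)=b)$. Given $\tau\in(0,1)$, set $K=1+\lceil18k^2/\tau\rceil$. Labels $1,\dots,2k$ stand for the literals, labels $2k+1,\dots,3k$ are called negative, and the other labels never occur. A label is *awake* if it is negative or is a true literal of $\xi$.

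Let $x$ consist of the $2k$ literal values and a constant $1$, all divided by $k+1$. If $b=1$, draw $y$ uniformly from the $k$ true literals. If $b=0$, draw it uniformly from the $k$ negative labels. Feed $T$ independent examples of this form to the algorithm.

Fix a disjunction $h$. Assign distinct ranks $r_y\in[3k]$ to the first $3k$ labels, with the literals of $h$ highest, the negative labels next, and the other literals lowest. The highest-ranked awake label is a literal exactly when $h(\xi)=1$. It therefore equals $y$ with probability $\operatorname{acc}(h)/k$.

Let $U$ produce the scores $\theta_y=r_y+2K\cdot\mathbb 1[y\text{ awake}]$ for $y\le3k$, and $\theta_y=0$ otherwise. It has at most $6k$ nonzero entries, each at most $3K(k+1)$, so $\|U\|_F\le K^2$. Put $c_{yz}=1/(K-1)$ if $y,z\le3k$ and $r_y<r_z$, and $c_{yz}=1$ otherwise. Define
$$\ell_y(\theta)=\max\Big\{0,\ \max_{z\ne y}\big(1-c_{yz}(\theta_y-\theta_z)\big)\Big\}^2 .$$

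This loss is convex, and its subgradients satisfy $\|\nabla\ell_y\|^2\le8\ell_y$. To check regularity, take any $\theta$, a largest coordinate $y^\star$, and $y\ne y^\star$. With $g=\min\{1,\theta_{y^\star}-\theta_y\}$ we have $1-g\le\sqrt{\ell_{y^\star}}\le1$ and $\sqrt{\ell_y}\ge1+g/(K-1)$. Jensen's inequality then gives (3).

At $\theta=Ux$, every awake score exceeds every other score by at least $K$. So the highest-ranked awake label has loss zero, and every awake label has loss at most $(1+\frac{3k}{K-1})^2$. Hence
$$\mathbb E\,\ell(Ux,y)\le1-\frac{\operatorname{acc}(h)}k+\frac{9k}{K-1}.$$

Fix the algorithm's random bits and its state before round $t$. Let $h_t(\xi)$ indicate whether it would guess a literal on input $\xi$. Its guess in round $t$ is correct with probability at most $\mathbb E[\operatorname{acc}(h_t)]/k$. The assumed regret bound gives
$$\frac1T\sum_{t=1}^T\mathbb E[\operatorname{acc}(h_t)]\ge\operatorname{acc}(h)-\frac{9k^2}{K-1}-k(Kd)^cT^{-\alpha}\ge\operatorname{acc}(h)-\tau$$
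for some $T$ polynomial in $k$ and $1/\tau$.

Accuracies lie in $[0,1]$. For a uniformly random $t$, we therefore have $\operatorname{acc}(h_t)\ge\operatorname{acc}(h)-2\tau$ with probability at least $\tau$. Repeat the procedure $O(\tau^{-1}\ln(2/\delta))$ times and select the best hypothesis on a fresh sample. With probability at least $1-\delta$, its accuracy is at least $\max_h\operatorname{acc}(h)-3\tau$. ∎
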